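# WORST-CASE CONVERGENCE ORDERS OF SIZED FACTORIZED QUASI-NEWTON METHODS FOR ZERO RESIDUAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the least squares problem

$$\text{Minimize } F(x)=\tfrac12\|f(x)\|^2,\qquad f:\mathbb R^n\to\mathbb R^m,\quad m\ge n,\tag{1.1}$$

where $f$ is twice continuously differentiable. We work near a point $x^*$ at which $f(x^*)=0$ and the Jacobian matrix $J$ has full column rank. The Gauss-Newton method converges quadratically to such a point. A structured quasi-Newton method, whose correction term is meant for large residuals, may lose this speed if the correction decays too slowly.

Takahashi and Yabe [9, 12] place the correction inside a factor and compute the step from

$$(L_k+J_k)^T(L_k+J_k)s_k=-J_k^Tf_k,\tag{1.2}$$

where $f_k=f(x_k)$ and $J_k=J(x_k)$. They derive BFGS-type and DFP-type updates of $L_k$ and prove local q-superlinear convergence without sizing; see also [10, 13]. In order to compete with the Gauss-Newton method at zero residual, they multiply $L_k$ by a sizing factor before each update.

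Two factors are offered in [9]. One is due to Bartholomew-Biggs [1]. The other, which we call the *spectral factor*, is introduced there as the counterpart of the factor of Dennis, Gay and Welsch [3]. The two give identical iteration counts in the zero residual runs reported in [9]. Huschens [4] and Zhang, Chen and Deng [14] later obtained quadratic convergence for methods scaled by the residual norm. We know of no result on the order of convergence under the spectral factor.

Our purpose is to find how far sizing improves the superlinear rate of [9]. We consider unit steps, with $x_1$ close to $x^*$ and $L_1$ small. Let $\tau_d>1$ be the root of $\tau^{d-1}(\tau-1)=1$. The Biggs factor gives R-order at least 2 for both updates (Theorem 3). The spectral factor behaves quite differently.

(i) For the BFGS-type update, which is the method FAC3 of [9], the worst-case R-order $\omega_n$ in dimension $n\ge3$ satisfies

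$$\tau_{n+4}\le\omega_n<\tau_{n-2},\qquad\text{so that}\qquad \omega_n=1+\frac{\ln n-\ln\ln n+o(1)}{n}.\tag{1.3}$$

The slow runs can be started from the zero correction matrix, on strongly convex problems whose Jacobian and Hessian are uniformly close to the identity. Their corrections tend to zero, yet sizing never becomes active (Theorems 4 and 7, Corollary 8).

(ii) For the DFP-type update, the R-order is at least $\sqrt2$ in every dimension, with constants independent of the dimension. In an estimate with such constants, $\sqrt2$ cannot be replaced by a number larger than $3/2$ (Theorems 9 and 10).

Roots like $\tau_d$ occur in the estimates of Schuller [8] and Ritter [7] for variable metric methods, which need additional conditions on the iterates; see Powell [6]. We need no condition on the successive directions. Determinants are a familiar tool for quasi-Newton updates [2], although the potential of Section 4.2 is of another kind. Realizing a prescribed run by disjoint smooth corrections is a known device, used recently in [5, 11] for the BFGS method with exact line searches.

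The algorithms are recalled in Section 2, and their local convergence is proved in Section 3. Sections 4 and 5 treat the two updates.

Throughout, $\|\cdot\|$ is the 2-norm, $\preceq$ is the order of symmetric matrices, and $|\xi|_T=(\xi^TT\xi)^{1/2}$ for positive definite $T$. The R-order of a sequence $x_k\to x^*$ is $\liminf_k(-\ln\|x_k-x^*\|)^{1/k}$. It is infinite for a terminating run, and all estimates are understood to hold up to termination.

## 2. Sized Factorized Quasi-Newton Methods

Let $s_k$ be given by (1.2), and set

$$x_{k+1}=x_k+s_k,\qquad v_k=(J_{k+1}-J_k)^Tf_{k+1},\qquad z_k=v_k+J_{k+1}^TJ_{k+1}s_k .$$

For a sizing factor $\beta_k$, write

$$\Lambda_k=\beta_kL_k,\qquad R_k^\#=\Lambda_k+J_{k+1},\qquad B_k^\#=(R_k^\#)^TR_k^\#.$$

The updates (3.26) and (3.27) of [9] can be written as follows.

(i) The sized BFGS-type update:

$$L_{k+1}=(I-u_ku_k^T)\Lambda_k+u_k\rho_k^T,\qquad u_k=\frac{R_k^\#s_k}{\|R_k^\#s_k\|},\quad \rho_k=\frac{z_k}{(s_k^Tz_k)^{1/2}}-J_{k+1}^Tu_k.\tag{2.1}$$

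(ii) The sized DFP-type update:

$$L_{k+1}=\Lambda_k+R_k^\#\left[\Big(\frac{s_k^Tz_k}{z_k^T(B_k^\#)^{-1}z_k}\Big)^{1/2}(B_k^\#)^{-1}z_k-s_k\right]\frac{z_k^T}{s_k^Tz_k}.\tag{2.2}$$

The Biggs factor is $\beta_k=|f_{k+1}^Tf_k|/\|f_k\|^2$. With $a_k=(L_ks_k)^TJ_{k+1}s_k$ and $b_k=\|L_ks_k\|^2$, the spectral factor (3.33) of [9] is

$$\beta_k=\min\Big\{1,\ \big[(a_k^2+b_k|s_k^Tv_k|)^{1/2}-|a_k|\big]/b_k\Big\}.$$

Equivalently,

$$\beta_k=\max\{\beta\in[0,1]:\ b_k\beta^2+2|a_k|\beta\le|s_k^Tv_k|\}.\tag{2.3}$$

We take (2.3) as the definition in the degenerate cases too. It gives $\beta_k=1$ when $b_k=0$. When $a_k=0$, it amounts to reading the sign of zero in [9] as $\pm1$.

These algorithms are invariant under nonsingular affine changes of $x$ and under multiplication of $f$ by a constant, with $L_k$ transformed like $J_k$.

## 3. Local Convergence of the Sized Algorithms

By invariance, the following assumptions are no restriction on the problems described in Section 1.

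(A1) $x^*=0$, $f(0)=0$, and $Q=J(0)$ satisfies $Q^TQ=I$.

(A2) $\|J(x)-J(y)\|\le\|x-y\|$ for all $x,y$ in the unit ball.

Indeed, (A2) is achieved by passing to $f(cx)/c$ with small $c>0$. Set

$$\varepsilon_k=\|x_k\|,\qquad r_k=\varepsilon_{k+1}/\varepsilon_k,\qquad \hat s_k=s_k/\|s_k\|,\qquad S_k=L_k^TQ+Q^TL_k .$$

All constants in this section are absolute. For a sufficiently small constant $\delta_0>0$, we call the index $k$ *regular* if $\varepsilon_k\le\delta_0$ and $\|L_k\|\le\delta_0$.

**Lemma 1.** *Assume (A1) and (A2), and let $k$ be regular. For either update and either factor, the $k$-th iteration is well defined, $\beta_k\le1$, $r_k\le1/2$, and*

$$x_{k+1}/\|s_k\|=-(S_k+L_k^TL_k)\hat s_k+O(\varepsilon_k),\qquad r_k=O(\|L_k\|+\varepsilon_k),\tag{3.1}$$

$$\|L_{k+1}\|=O(\|\Lambda_k\|+\varepsilon_{k+1}).\tag{3.2}$$

*The spectral factor satisfies*

$$\|\Lambda_k\hat s_k\|^2+\beta_k|\hat s_k^TS_k\hat s_k|=O(\varepsilon_{k+1}).\tag{3.3}$$

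*With this factor, the vectors in (2.1) satisfy*

$$u_k=Q\hat s_k+\Lambda_k\hat s_k+O(\varepsilon_{k+1}),\qquad \rho_k=-Q^T\Lambda_k\hat s_k+O(\varepsilon_{k+1}),\tag{3.4}$$

*and the update (2.2) has the form*

$$L_{k+1}=\Lambda_k+w_k\hat s_k^T+O(\varepsilon_{k+1}),\qquad w_k=O(\|\Lambda_k^TQ\hat s_k\|+\|\Lambda_k\hat s_k\|+\varepsilon_{k+1}).\tag{3.5}$$

**Proof.** The matrix in (1.2) is $I+S_k+L_k^TL_k+O(\varepsilon_k)$, and $J_k^Tf_k=x_k+O(\varepsilon_k^2)$. This gives (3.1), and hence

$$\|s_k\|=(1+O(\delta_0))\varepsilon_k,\qquad \hat s_k=-x_k/\varepsilon_k+O(\delta_0).\tag{3.6}$$

The Biggs factor is at most $\|f_{k+1}\|/\|f_k\|=O(r_k)$, so $\beta_k\le 1$ for both factors. Next,

$$J_{k+1}=Q+O(\varepsilon_{k+1}),\qquad v_k=O(\varepsilon_{k+1}\|s_k\|),\qquad z_k/\|s_k\|=\hat s_k+O(\varepsilon_{k+1}).$$

Thus $s_k^Tz_k>0$ and $B_k^\#=I+O(\delta_0)$, so both updates are defined. Further,

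$$B_k^\#\hat s_k=\hat s_k+O(\|\Lambda_k^TQ\hat s_k\|+\|\Lambda_k\hat s_k\|+\varepsilon_{k+1}).$$

Substitution in (2.2) gives (3.5), for either factor, and hence (3.2) for that update. For (2.1), the estimate (3.2) follows from $u_k=Q\hat s_k+O(\|\Lambda_k\|+\varepsilon_{k+1})$.

Finally, (2.3) gives (3.3) and $\|R_k^\#\hat s_k\|^2=1+O(\varepsilon_{k+1})$. The latter implies (3.4). ∎

The spectral factor observes $L_k$ only through $L_ks_k$, whereas the new error also contains $L_k^TQs_k$. The next lemma says that, under the DFP-type update, this part of the error is detected one iteration later.

**Lemma 2.** *Assume (A1) and (A2), and use (2.2) with the spectral factor. If $k$ and $k+1$ are regular, then at least one of the following holds:*

$$\text{(a)}\quad \beta_kr_k=O(\varepsilon_{k+1}^{1/2}),\qquad\qquad \text{(b)}\quad \beta_k\beta_{k+1}r_k=O(\varepsilon_{k+2}^{1/2}).$$

**Proof.** Let $\kappa>0$ be a small absolute constant. If $\varepsilon_k\ge\kappa r_k$, then $r_k^2\le\varepsilon_{k+1}/\kappa$, and (a) holds. If $\|L_k\hat s_k\|\ge\kappa r_k$, then (a) follows from (3.3).

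In the remaining case, (3.1) and (3.6) give

$$L_k^TQ\hat s_k=r_k\big(\hat s_{k+1}+O(\kappa+\delta_0)\big).$$

The inner product of the left side with $\hat s_k$ is at most $\kappa r_k$ in modulus, so $\hat s_k^T\hat s_{k+1}=O(\kappa+\delta_0)$. In (3.5) we have $w_k=O(\beta_kr_k+\varepsilon_{k+1})$. Therefore

$$(Q\hat s_k)^TL_{k+1}\hat s_{k+1}=\beta_kr_k\big(1+O(\kappa+\delta_0)\big)+O(\varepsilon_{k+1}).$$

For small $\kappa$ and $\delta_0$, it follows that $\beta_kr_k\le2\|L_{k+1}\hat s_{k+1}\|+O(\varepsilon_{k+1})$. If the second term on the right is the larger, (a) holds. Otherwise multiply by $\beta_{k+1}$ and use (3.3) at $k+1$ to obtain (b). ∎

**Theorem 3.** *There is an absolute constant $\delta>0$ with the following property. Assume (A1), (A2), $\varepsilon_1\le\delta$ and $\|L_1\|\le\delta$. Then, for either update and either factor, every index is regular and $\varepsilon_{k+1}\le\varepsilon_k/2$. With the Biggs factor, the R-order is at least 2.*

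**Proof.** Suppose that $1,\dots,k$ are regular. For the Biggs factor, (3.1) and (3.2) give $\|L_{k+1}\|=O(\delta_0\|L_k\|+\varepsilon_{k+1})$. Hence $k+1$ is regular if $\delta_0$, and then $\delta$, are small.

For the spectral factor we claim that

$$\|\Lambda_{j+1}\|\le\|\Lambda_j\|+O(\varepsilon_j^{1/2})\qquad(j<k).\tag{3.7}$$

For (2.1), this follows from (3.3) and (3.4). For (2.2), the estimates (3.1), (3.3) and (3.5) give

$$\|L_{j+1}\|\le\|\Lambda_j\|+O(\beta_jr_j+\varepsilon_j^{1/2}).$$

Multiplying by $\beta_{j+1}$ and applying Lemma 2 proves (3.7). By summation and (3.2), $\|L_{k+1}\|=O(\delta^{1/2})$. Thus $k+1$ is again regular for small $\delta$.

Return to the Biggs factor. The first estimate of the proof shows that $L_k\to0$, so $r_k\to0$ and $(-\ln\varepsilon_k)/k\to\infty$. Since $\beta_k=O(r_k)$, (3.2) also gives

$$\|L_{k+1}\|/\varepsilon_{k+1}=O(1+\|L_k\|/\varepsilon_k).$$

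Hence $\varepsilon_{k+1}=O(C^k\varepsilon_k^2)$, with an implied constant depending on the run. Therefore $\liminf(\ln\varepsilon_{k+1}/\ln\varepsilon_k)\ge2$. ∎

The last assertion is in the spirit of [4, 14] and is included for comparison. We call a run that satisfies the hypotheses of Theorem 3 a *local run*. This includes the choice $L_1=0$ used in the experiments of [9], provided that $x_1$ is close to $x^*$.

## 4. R-Order of the BFGS-Type Update

In this section we use (2.1) with the spectral factor. Let $\omega_n$ be the infimum of the R-orders of all local runs in $n$ variables, with any $m\ge n$. Constants may now depend on $n$.

### 4.1 A slowly convergent run

The idea is to keep $I-(I+L_k)^{-1}$ close to a weighted cyclic shift. Each step uses up the oldest weight, which is the largest, and replaces it by a new one. The spectral factor sees only the newest weight.

**Theorem 4.** *Let $n\ge3$ and $q\ge2$ be integers, let $\eta>0$, and let $\theta>1$ satisfy*

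$$\theta^{n-1}(\theta-1)>q\theta-1.\tag{4.1}$$

*There is a map $f\in C^q(\mathbb R^n,\mathbb R^n)$ with $f(0)=0$, $J(0)=I$ and*

$$\|J(x)-I\|\le\eta,\qquad\|\nabla^2F(x)-I\|\le\eta\qquad(x\in\mathbb R^n),$$

*and a run of (1.2), (2.1), (2.3), started from the zero correction matrix, such that:*

(i) *$x_k\to0$ with R-order exactly $\theta$;*

(ii) *$\beta_k=1$ and $\|L_k\|\le\eta$ for all $k$, and $L_k\to0$;*

(iii) *every unit step satisfies Armijo's rule $F(x_{k+1})\le F(x_k)+0.1\,\nabla F(x_k)^Ts_k$.*

**Proof.** It is convenient to number the iterations by $k\ge1-n$. Let $h>0$ be small. The symbol $o(1)$ refers to $h\to0$, uniformly in $k$. The constants in $O(\cdot)$ are independent of $h$ and $k$.

*Step 1: points and corrections.* Let $e_j$ be the coordinate vectors, with $j$ taken modulo $n$. Set

$$h_k=h^{\theta^k},\qquad p_k=e_{|k|},\qquad x_k=\sum_{j\ge k}h_jp_j,\qquad s_k=-h_kp_k .$$

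Then $p_k\perp p_{k+1}$ and $x_k=h_k(p_k+o(1))$. For $j\ge1$, put

$$\sigma_j=\frac{h_{j+1}}{h_j},\qquad \pi_j=\sigma_j\sigma_{j+1}\cdots\sigma_{j+n-1},\qquad d_j=(1-\pi_j)\Big(1+\frac{\pi_{j+1}}2\Big).$$

Let $\mathcal I_k=\{j:1-k\le j\le n-1\}$ for $k\le0$, and $\mathcal I_k=\{k,\dots,k+n-1\}$ for $k\ge1$. Define

$$U_k=\sum_{j\in\mathcal I_k}\sigma_je_je_{j+1}^T,\qquad D_k=I+\sum_{j\in\mathcal I_k}(d_j-1)e_je_j^T,$$

$$K_k=(I-U_k)^{-1}D_k,\qquad L_k=K_k-I.$$

We have $L_{1-n}=0$, $\|L_k\|=O(\sigma_1)$, and $L_k\to0$ as $k\to\infty$. For $k\ge1$, $U_k^n=\pi_kI$, so that

$$(I-U_k)^{-1}=(I+U_k+\dots+U_k^{n-1})/(1-\pi_k).\tag{4.2}$$

The matrices $K_k^{-1}$ and $K_{k+1}^{-1}$ differ only in the row belonging to $p_k$. Since $K_{k+1}-K_k=K_k(K_k^{-1}-K_{k+1}^{-1})K_{k+1}$, it follows that

$$\operatorname{range}(K_{k+1}-K_k)\subset\operatorname{span}\{K_kp_k\},\qquad K_{k+1}p_k=c_kK_kp_k\tag{4.3}$$

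for a scalar $c_k=1+o(1)$.

For $k<0$ we have $U_kp_k=0$ and $D_kp_k=p_k$, so $L_kp_k=0$. For $k=0$ we have $p_0^TK_0p_0=1$. For $k\ge1$, (4.2) gives $p_k^TK_kp_k=1+\pi_{k+1}/2$. Moreover, for all $k\ge0$,

$$p_k^TK_{k+1}p_k=\frac{d_{k+n}}{1-\pi_{k+1}}\ge(1-\pi_{k+n})(1+\pi_{k+1})\ge1+\frac{\pi_{k+1}}2,$$

because $\pi_{k+n}/\pi_{k+1}=o(1)$. Consequently,

$$p_k^TL_kp_k\ge0\quad\text{and}\quad c_k\ge1\qquad(k\ge0).\tag{4.4}$$

*Step 2: sizes.* Set

$$g_k=(K_{k+1}^TK_{k+1}-I)s_k,\qquad \chi=\theta^{n-1}(\theta-1)+1-\theta.$$

By (4.1), $\chi/\theta>q-1$. For $k\ge0$,

$$\|U_{k+1}p_k\|=\sigma_{k+n-1},\qquad \|U_{k+1}^Tp_k\|=\sigma_{k+n},\qquad d_{k+n}=1+O(\sigma_{k+n}).$$

Thus $L_{k+1}p_k$ and $L_{k+1}^Tp_k$ are $O(\sigma_{k+n-1})$. Since $h_k\sigma_{k+n-1}/h_{k+1}=h_k^\chi$, we obtain

$$\frac{\|g_k\|+\|L_{k+1}s_k\|}{h_{k+1}}=\begin{cases}O(h_k^\chi),&k\ge0,\\[2pt] O(\sigma_1h_k/h_{k+1})=o(1),&k<0.\end{cases}\tag{4.5}$$

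For $k\ge1$ we have $K_kp_k=p_k+O(\sigma_{k+n-1})$ and $D_k=I+O(\pi_k)$. By (4.2),

$$h_kK_k^Tp_k=\frac{D_k}{1-\pi_k}\sum_{i=0}^{n-1}h_{k+i}e_{k+i}=x_k+O(h_k\pi_k).$$

As $\pi_k\le\sigma_{k+n-1}\le h_k^\chi$, this gives

$$K_k^TK_ks_k+x_k=O(h_k^{1+\chi})\qquad(k\ge1).\tag{4.6}$$

For $k\le0$, the left side of (4.6) is $o(1)h_k$.

*Step 3: residuals and Jacobians.* Consider arbitrary vectors $f_k$ with $\|f_k-h_kp_k\|\le h_k/10$. Put $\varphi_k=f_k-L_ks_{k-1}$, with the convention $s_{-n}=g_{-n}=0$.

By (4.5), the vectors $\varphi_k/h_k$ and $f_{k+1}/h_{k+1}$ lie within $1/5$ of the orthonormal pair $p_k,p_{k+1}$. Let $\alpha_k,\alpha_k'$ be the basis of their span that is dual to $\varphi_k,f_{k+1}$:

$$\alpha_k^T\varphi_k=\alpha_k'^Tf_{k+1}=1,\qquad\alpha_k^Tf_{k+1}=\alpha_k'^T\varphi_k=0 .$$

Then $\alpha_k=O(1/h_k)$ and $\alpha_k'=O(1/h_{k+1})$. Split $g_k=g_k'+g_k''$, where $g_k'\perp p_k$ and $g_k''$ is parallel to $p_k$. Define

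$$E_k=\alpha_kg_{k-1}'^T-\alpha_k'g_k''^T,\qquad J_k=I+E_k,\qquad R_k=K_k+E_k=L_k+J_k.$$

By construction,

$$E_{k+1}s_k=0,\qquad E_{k+1}^T\varphi_{k+1}=g_k',\qquad E_k^Tf_{k+1}=-g_k''.\tag{4.7}$$

By (4.5), $E_k=o(1)$ for all $k$, and $E_k=O(h_k^{\chi/\theta})$ for $k\ge1$.

Now set $\tilde f_k=-J_k^{-T}R_k^TR_ks_k$. By Step 2, $\tilde f_k-x_k$ is $o(1)h_k$ for all $k$, and is $O(h_k^{1+\chi/\theta})$ for $k\ge1$. Thus, for small $h$, the map $(f_k)\mapsto(\tilde f_k)$ sends the product of the above balls into itself. It is continuous in the product topology, since each component depends continuously on finitely many $f_j$.

A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point (the Schauder-Tychonoff theorem). Choose one. Then (1.2) holds for every $k$. The numbers

$$\zeta_k=\|E_k\|+\|f_k-x_k\|/h_k$$

satisfy $\sup_k\zeta_k=o(1)$, and $\zeta_k/h_k^{q-1}\to0$ as $k\to\infty$.

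*Step 4: the data obey the algorithm.* By (4.7), $J_{k+1}s_k=s_k$ and

$$v_k=g_k+E_{k+1}^TL_{k+1}s_k.$$

Hence the secant condition holds:

$$R_{k+1}^TR_{k+1}s_k=s_k+g_k+E_{k+1}^T(s_k+L_{k+1}s_k)=z_k.\tag{4.8}$$

For $k<0$ we have $b_k=0$, so $\beta_k=1$. For $k\ge0$, (4.4) gives $a_k\ge0$ and

$$s_k^Tv_k=\|K_{k+1}s_k\|^2-\|s_k\|^2\ge\|K_ks_k\|^2-\|s_k\|^2=b_k+2a_k.$$

So again $\beta_k=1$.

It follows that $R_k^\#=K_k+E_{k+1}$ and $R_k^\#s_k=K_ks_k$. By (4.3),

$$(I-u_ku_k^T)R_{k+1}=(I-u_ku_k^T)R_k^\#,$$

and $R_{k+1}s_k$ is a positive multiple of $u_k$. Then (4.8) gives $s_k^Tz_k>0$ and $R_{k+1}^Tu_k=z_k/(s_k^Tz_k)^{1/2}$. These two identities for $R_{k+1}$ are exactly (2.1).

*Step 5: the function.* Let $\psi$ be a smooth radial function that equals one near the origin and is supported in the ball of radius $1/4$. Set

$$f(x)=x+\sum_k\psi\Big(\frac{x-x_k}{h_k}\Big)\big(f_k-x_k+E_k(x-x_k)\big).\tag{4.9}$$

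The supports are disjoint and accumulate only at the origin. We have $f(x_k)=f_k$ and $J(x_k)=J_k$.

On the $k$-th support, $\|x\|$ is comparable to $h_k$, and the $i$-th derivative of the $k$-th term is $O(\zeta_kh_k^{1-i})$. Hence $f\in C^q$, and $f(x)-x$ vanishes at the origin together with its derivatives up to order $q$. The same bounds show that $J(x)-I$ and $\|f(x)\|\,\|D^2f(x)\|$ are $O(\sup_k\zeta_k)$. This proves the bounds on $J$ and $\nabla^2F$ for small $h$.

Assertion (i) follows from $\|x_k\|=(1+o(1))h^{\theta^k}$, and (ii) has been shown. Finally, (iii) follows from $F(x_{k+1})=o(1)F(x_k)$ and $\nabla F(x_k)^Ts_k=-(2+o(1))F(x_k)$. ∎

For $k\ge1$, both $a_k$ and $b_k$ are positive. Thus the conventions following (2.3) play no part in the tail of this run.

### 4.2 A nearly matching guarantee

We now show that no local run is much slower. For a symmetric matrix $S$ and a positive definite matrix $T$, both of order $n$, define

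$$M(S,T)=T+ST^{-1}S,\qquad W(S,T,x)=\det T\cdot\det M(S,T)\cdot|x|_{M(S,T)^{-1}}^2 .$$

**Lemma 5.** (i) *If $T\succeq tI$ with $t>0$, then $W(S,T,x)\ge t^{2n-1}\|x\|^2$.*

(ii) *If $T'\preceq T$, then $W(S,T',x)\le W(S,T,x)$.*

(iii) *Let $c\ge1$ and $0\le\gamma\le1$. If $T'\preceq cT$ and $-cT\preceq S'-\gamma S\preceq cT$, then $W(S',T',x)\le(3c)^{2n}W(S,T,x)$.*

**Proof.** For a unit vector $x$, the number $\det M\cdot x^TM^{-1}x$ is the determinant of the compression of $M$ to $x^\perp$. It is therefore monotone in $M$. This proves (i).

For (ii), put

$$Z=\begin{pmatrix}T&S\\-S&T\end{pmatrix},\qquad p=\begin{pmatrix}x\\0\end{pmatrix}.$$

Taking a Schur complement gives $\det(Z+\lambda pp^T)=\det Z+\lambda W(S,T,x)$.

A real matrix with positive definite symmetric part has positive determinant. So for any such matrix $Z$ and any vector $p'$, the function $\det(Z+\lambda pp^T+\lambda'p'p'^T)$ is positive for $\lambda,\lambda'\ge0$. It is affine in each of $\lambda$ and $\lambda'$, so its coefficient of $\lambda\lambda'$ is nonnegative. Hence adding $p'p'^T$ to $Z$ does not decrease the coefficient of $\lambda$. Increasing $T$ adds a sum of such terms to $Z$, which proves (ii).

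For (iii), use (ii) to replace $T'$ by $cT$. Since $S'T^{-1}S'\preceq2ST^{-1}S+2c^2T$, we have $M(S',cT)\preceq3cM(S,T)$. Monotonicity in $M$ completes the proof. ∎

For $0<t\le1$, put

$$W_k(t)=W(S_k,\,tI+L_k^TL_k,\,x_k),\qquad \Phi_k(t)=t^{1-2n}\big(1+\|L_k\|/t\big)^6\,W_k(t).$$

The next lemma is the main estimate.

**Lemma 6.** *Let $n\ge2$. There is a constant $C$, depending only on $n$, such that every local run satisfies*

$$\Phi_{k+1}(t)\le Ct^2\,\Phi_k(t)\qquad(\varepsilon_k\le t\le1).$$

**Proof.** We drop the index $k$ from $L,\Lambda,S,s,\hat s,\beta,u,\rho$. By (3.3), there is an absolute constant $C_0\ge3$ such that

$$\gamma^2\|L\hat s\|^2+\gamma|\hat s^TS\hat s|\le C_0t\tag{4.10}$$

holds for $\gamma=\beta$. Let $\gamma$ be the largest number in $[0,1]$ that satisfies (4.10). Then $\gamma\ge\beta$ and $\gamma>0$.

If $\gamma<1$, equality holds in (4.10), and the left side is at most $3\gamma\|L\|$. So $t\le\gamma\|L\|$ in that case. In both cases, (3.2) gives

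$$1+\|L_{k+1}\|/t=O(\gamma)\,(1+\|L\|/t).$$

It therefore suffices to prove

$$W_{k+1}(t)=O(\gamma^{-6}t^2)\,W_k(t).\tag{4.11}$$

Set

$$P=I-\hat s\hat s^T,\qquad T=tI+\gamma^2PL^TLP,\qquad S'=\gamma PSP,\qquad w=\gamma PS\hat s,$$

$$\bar S=S'+w\hat s^T+\hat sw^T=\gamma S-\gamma(\hat s^TS\hat s)\hat s\hat s^T,\qquad \bar M=M(\bar S,T).$$

By (4.10), each of $T$ and $tI+\gamma^2L^TL$ is bounded by a constant multiple of the other. In particular,

$$|\gamma L^T\xi|_{T^{-1}}=O(\|\xi\|)\qquad(\xi\in\mathbb R^m).\tag{4.12}$$

*Step 1: comparison with the old matrices.* Since $\bar S-\gamma S=O(t)$, Lemma 5(iii) gives

$$W(\bar S,T,x_k)=O(1)\,W_k(t).\tag{4.13}$$

*Step 2: from the point to the step.* By (3.1),

$$y:=x_{k+1}/\|s\|=-w/\gamma+y',\qquad y'=-(\hat s^TS\hat s)\hat s-L^TL\hat s+O(t).$$

By (4.10), (4.12) and $T\succeq tI$,

$$|y'|_{T^{-1}}=O\big((t^{1/2}+\|L\hat s\|)/\gamma\big)=O\big(\min\{\gamma^{-1},\,t^{1/2}\gamma^{-2}\}\big).\tag{4.14}$$

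For every $\xi$,

$$\xi^Tw=(\bar S\xi)^T\hat s\le|\bar S\xi|_{T^{-1}}|\hat s|_T\le t^{1/2}|\xi|_{\bar M}.$$

Thus $|w|_{\bar M^{-1}}\le t^{1/2}$. Since $\bar M\succeq T$, we get $|y|_{\bar M^{-1}}=O(\gamma^{-1})$.

On the other hand, $w=\gamma L^TQ\hat s+\gamma Q^TL\hat s+O(t)$. So $|w|_{T^{-1}}=O(1)$ by (4.10) and (4.12), and

$$|\hat s|_{\bar M}^2=t+|w|^2_{T^{-1}}=O(1).$$

By (3.6), it follows that

$$\|s\|=O(|x_k^T\hat s|)=O(|x_k|_{\bar M^{-1}}).$$

From $s=\|s\|y-x_k$ we now obtain $|s|_{\bar M^{-1}}=O(\gamma^{-1})|x_k|_{\bar M^{-1}}$. That is,

$$W(\bar S,T,s)=O(\gamma^{-2})\,W(\bar S,T,x_k).\tag{4.15}$$

*Step 3: compression.* In an orthonormal basis beginning with $\hat s$, write

$$T=\operatorname{diag}(t,T_0),\qquad S'=\operatorname{diag}(0,S_0),\qquad w=(0,w_0).$$

Let $M_0=M(S_0,T_0)$ and $\Delta=\det T_0\det M_0$. The compression of $\bar M$ to $\hat s^\perp$ is $M_0+w_0w_0^T/t$. Hence

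$$W(\bar S,T,\hat s)=\Delta\,(t+w_0^TM_0^{-1}w_0).$$

Also $M(S',T)=\operatorname{diag}(t,M_0)\succeq T$. By (4.14),

$$W(S',T,y)=O(t^2\Delta)\big(\gamma^{-2}w_0^TM_0^{-1}w_0+\gamma^{-4}t\big).$$

Multiplying by $\|s\|^2$, we find

$$W(S',T,x_{k+1})=O(\gamma^{-4}t^2)\,W(\bar S,T,s).\tag{4.16}$$

*Step 4: comparison with the new matrices.* By (2.1), $L_{k+1}^TL_{k+1}\preceq\Lambda^T\Lambda+\rho\rho^T$, and $\|\rho\|^2=O(t)$ by (3.3) and (3.4). Since $\beta\le\gamma$,

$$tI+L_{k+1}^TL_{k+1}\preceq O(1)\,T.$$

For a unit vector $\xi$, (2.1) and (3.4) give

$$\begin{aligned}\xi^TS_{k+1}\xi&=\beta\xi^TS\xi-2(u^TQ\xi)(u^T\Lambda\xi-\rho^T\xi)\\&=\beta\xi^TS\xi-2\big[\hat s^T\xi+(\Lambda\hat s)^TQ\xi+O(t)\big]\big[\beta\hat s^TS\xi+(\Lambda\hat s)^T\Lambda\xi+O(t)\big].\end{aligned}$$

Here $\Lambda\hat s=O(t^{1/2})$, $\beta\hat s^TS\xi=O(t^{1/2}+\|\Lambda\xi\|)$ and $\beta\hat s^TS\hat s=O(t)$. Therefore

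$$\xi^TS_{k+1}\xi=\beta\,\xi^TPSP\xi+O(t+\|\Lambda\xi\|^2)=(\beta/\gamma)\,\xi^TS'\xi+O(\xi^TT\xi).$$

Lemma 5(iii) yields $W_{k+1}(t)=O(1)\,W(S',T,x_{k+1})$. Together with (4.16), (4.15) and (4.13), this proves (4.11). ∎

**Theorem 7.** *Let $n\ge2$. There is a constant $C$, depending only on $n$, such that every local run of (2.1) with the spectral factor satisfies*

$$\varepsilon_{j+n+3}\le C^j\,\varepsilon_1\varepsilon_2\cdots\varepsilon_{j-1}\qquad(j\ge2).\tag{4.17}$$

*Its R-order is at least $\tau_{n+4}$.*

**Proof.** Put $\nu=n+3$. By Lemma 5(ii), the function

$$t^{2\nu}\Phi_k(t)=t\,(t+\|L_k\|)^6W_k(t)$$

is nondecreasing in $t$. Set $G_k=\varepsilon_k^{2\nu}\Phi_k(\varepsilon_k)$. By Lemma 5(ii), $W_1(\varepsilon_1)\le W(S_1,2I,x_1)=O(1)$, so $G_1=O(1)$. Lemma 6 gives

$$G_{k+1}\le\varepsilon_k^{2\nu}\Phi_{k+1}(\varepsilon_k)\le C\varepsilon_k^2G_k.$$

Now apply Lemma 6 a further $\nu$ times with the fixed value $t=\varepsilon_j$. By Lemma 5(i),

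$$\varepsilon_{j+\nu}^2\le\Phi_{j+\nu}(\varepsilon_j)\le C^\nu G_j\le C^{\nu+j-1}G_1\prod_{k<j}\varepsilon_k^2 .$$

This proves (4.17), with a new constant $C$.

Let $\lambda_k=-\ln\varepsilon_k$ and $1<\theta<\tau_{n+4}$. Then $\theta^\nu<\sum_{i\ge1}\theta^{-i}$. Choose an integer $N$ and a number $c_0<1$ with $c_0\sum_{i=1}^N\theta^{-i}\ge\theta^\nu$. Since $\lambda_k\to\infty$, (4.17) implies

$$\lambda_{j+\nu}\ge c_0\sum_{i=1}^N\lambda_{j-i}$$

for all large $j$. By induction, $\lambda_k\ge c\,\theta^k$ for some $c>0$ and all $k$. ∎

**Corollary 8.** *For $n\ge3$, we have $\tau_{n+4}\le\omega_n<\tau_{n-2}$. As $n\to\infty$, $\omega_n=1+(\ln n-\ln\ln n+o(1))/n$.*

**Proof.** The lower bound is Theorem 7. At $\theta=\tau_{n-2}$, we have

$$\theta^{n-1}(\theta-1)=\theta^2>2\theta-1.$$

So (4.1) holds with $q=2$ for some $\theta<\tau_{n-2}$. In the run of Theorem 4, $x_k\to0$ and $L_k\to0$. After the dilation that secures (A2), a tail of this run is therefore a local run.

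Finally, write $\tau_d=1+y/d$. The defining equation gives $y\sim\ln d$, and then $y=\ln d-\ln y+o(1)$. The expansion follows. ∎

For example, (4.1) gives $\omega_3<1.81$, $\omega_6<\sqrt2$, $\omega_{10}<1.23$ and $\omega_{100}<1.04$.

## 5. R-Order of the DFP-Type Update

In this section we use (2.2) with the spectral factor, and all constants are again absolute.

**Theorem 9.** *If the absolute constant $\delta$ of Theorem 3 is chosen small enough, every local run of (2.2) with the spectral factor satisfies*

$$\varepsilon_k\le2^{-(\sqrt2)^k}\qquad(k\ge1),$$

*whatever $m$ and $n$ are. In particular, its R-order is at least $\sqrt2$.*

**Proof.** Put

$$\mu_k=\|L_k\|+\varepsilon_k^{1/2},\qquad \Psi_k=\varepsilon_k\mu_k^2\ge\varepsilon_k^2 .$$

By (3.1) and (3.2),

$$r_k=O(\mu_k),\qquad \mu_{k+1}=O(\beta_k\mu_k+\varepsilon_{k+1}^{1/2})=O(\mu_k).$$

In case (a) of Lemma 2,

$$\Psi_{k+1}=O\big(\varepsilon_{k+1}^2\mu_k^2/r_k^2+\varepsilon_{k+1}^2\big)=O(\varepsilon_k^2\mu_k^2)=O(\Psi_k^{3/2}).$$

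In case (b), two applications of (3.2) give

$$\mu_{k+2}=O(\beta_k\beta_{k+1}\mu_k+\varepsilon_{k+1}+\varepsilon_{k+2}^{1/2}).$$

We also have $\varepsilon_{k+2}=O(\Psi_k)$ and $\varepsilon_{k+2}/r_k=\varepsilon_kr_{k+1}=O(\varepsilon_k\mu_k)$. Hence

$$\Psi_{k+2}=O\big((\varepsilon_{k+2}\mu_k/r_k)^2+\varepsilon_{k+2}\varepsilon_{k+1}^2+\varepsilon_{k+2}^2\big)=O(\Psi_k^2).$$

Let $C\ge1$ be a constant valid in both estimates, and put $\bar\Psi_k=C^2\Psi_k$. For each $k$, either $\bar\Psi_{k+1}\le\bar\Psi_k^{3/2}$ or $\bar\Psi_{k+2}\le\bar\Psi_k^2$.

Choose $\delta$ so that $\bar\Psi_1\le1/16$. Since $3/2>\sqrt2$, the bound $\bar\Psi_j\le16^{-(\sqrt2)^{j-1}}$ holds along a sequence of indices that starts at 1 and has gaps at most 2. For a given $k$, take such an index $j\in\{k-1,k\}$ and use $\varepsilon_k^2\le\bar\Psi_j$. ∎

The following example limits any improvement of this estimate.

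**Theorem 10.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $N\ge1$, there are a $C^\infty$ problem with $m=n=N+1$ and a local run of (2.2), (2.3), with $L_1\ne0$, such that*

$$\varepsilon_k\ge c^{(3/2)^k}\qquad(1\le k\le N).$$

**Proof.** For a small absolute constant $h>0$, set

$$h_k=h^{(3/2)^k},\qquad \ell_k=h_k^{1/2},\qquad x_k=\sum_{j=k}^{N+1}h_je_j,\qquad s_k=-h_ke_k.$$

Thus $h_{k+1}=\ell_kh_k$. For $k\le N$, put

$$J_k=I+(\xi_ke_k+\eta_ke_{k+1})e_k^T,\qquad A_k=(1+\xi_k)^2+(\eta_k+\ell_k)^2,$$

$$f_k=h_k\big(A_ke_k+(\eta_k+\ell_k)e_{k+1}\big).$$

The scalars $\xi_k,\eta_k$ are defined backwards. Let $\xi_N=\eta_N=0$. For $k<N$, let $\eta_k=h_k/A_{k+1}$, and choose $\xi_k\in[-h_k,0]$ such that

$$\xi_kA_k+\eta_k(\eta_k+\ell_k)=0.\tag{5.1}$$

Inductively $A_{k+1}\in[1/2,2]$, so $0<\eta_k\le2h_k$. For small $h$, the left side of (5.1) changes sign on $[-h_k,0]$. Hence $\xi_k$ exists, and $A_k=1+O(h_k)$.

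By (5.1), $(J_k-I)^Tf_k=0$. Also $J_k-I=O(h_k)$ and $f_k-x_k=O(h_k^2)$. So (4.9), summed over $1\le k\le N$ with $E_k=J_k-I$, gives a $C^\infty$ map with these values and Jacobians. Its second derivative is bounded by an absolute constant.

We claim that the run generates

$$L_k=\ell_k\sum_{j=k}^Ne_{j+1}e_j^T+\Gamma_k\qquad(k\le N),$$

where $\Gamma_k$ is diagonal and supported on the first $k-1$ coordinates. We start from this formula with $\Gamma_1=0$, and carry along the fact that $\Gamma_k\succeq0$.

For such an $L_k$, direct multiplication gives $(L_k+J_k)^T(L_k+J_k)s_k=-f_k$. This is (1.2), because $J_k^Tf_k=f_k$. For $k<N$ we find

$$v_k=h_{k+1}s_k,\qquad z_k=(1+h_{k+1})s_k,\qquad a_k=0,\qquad b_k=\ell_k^2h_k^2.$$

Thus $\beta_k=\ell_{k+1}/\ell_k$.

The matrix $R_k^\#$ is lower triangular and nonsingular, and its $k$-th row is $e_k^T$. So $R_k^\#(B_k^\#)^{-1}e_k=e_k$ and $e_k^T(B_k^\#)^{-1}e_k=1$. Consequently, (2.2) replaces the $k$-th column of $R_k^\#$ by $(1+h_{k+1})^{1/2}e_k$ and leaves the other columns unchanged. This proves the claim.

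Finally, replace $f(x)$ by $Cf(x/C)$ with an absolute constant $C\ge1$, so that (A2) holds. This multiplies $x_k$ by $C$ and leaves $L_k$ unchanged. Since $\|L_1\|=\ell_1$, the run is local for small $h$, and $\varepsilon_k\ge h_k$. ∎

## 6. Concluding Remarks

We have studied how much sizing adds to the superlinear convergence theorems of [9] at a zero residual solution with a full rank Jacobian. The Biggs factor restores R-order 2. With the spectral factor, the worst-case R-order of the BFGS-type update tends to one as the dimension grows. For every fixed $q$, this already happens for residuals of class $C^q$.

The DFP-type update, which was not tested in [9], keeps R-order at least $\sqrt2$ under the same factor. It therefore has the better worst-case order for $n\ge6$. The reason is Lemma 2: this update stores the part of the error missed by the spectral factor where the factor will find it at the next iteration.

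Some questions remain open. The number $\omega_n$ has been located only up to a shift of six in the index of $\tau$, and the best dimension-independent exponent for the DFP-type update only within $[\sqrt2,3/2]$. The slow runs are specially constructed and say nothing about typical problems. We have not treated nonzero residuals or the additive update of [3].
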